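# The Matrix-Vector Cost of Reducing Computational Uncertainty: Restarted Lanczos and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A truncated Krylov method resolves the inverse of a positive definite matrix on a subspace and leaves computational uncertainty on the rest. The best $k$ directions to resolve are eigenvectors, which are expensive when the matrix is ill-conditioned. We determine how many matrix-vector products are needed to come within a factor $1+\varepsilon$ of that optimum. Error is measured either by the unresolved variance or by the forward Kullback–Leibler divergence, where the benchmark is the best rank-$k$ correction of a given isotropic covariance. For a known condition number bound $\kappa$ and output rank $sk$, the worst-case cost in exact arithmetic is
$$\Theta\!\left(k\sqrt{\kappa}\;\frac{\log(1/\varepsilon)}{\sqrt{\min\{s,\log(1/\varepsilon)\}}}\right),$$
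provided that $s$, $1/\varepsilon$ and $\kappa/\min\{s,\log(1/\varepsilon)\}$ exceed absolute constants. With unrestricted rank, this is $\Theta(k\sqrt{\kappa\log(1/\varepsilon)})$. A restarted Lanczos method attains the bound with no dependence on the dimension or on spectral gaps. The lower bound covers all adaptive randomized algorithms. It follows from an explicit bound on the probability of locating many directions of a planted kernel.

**Keywords:** Computational uncertainty, Lanczos algorithm, Gauss quadrature, Matrix-vector complexity, Wishart matrices.

## 1 Introduction

Laplace approximations and probabilistic linear solvers both need the inverse of a positive definite matrix $A$ that is available only through products $v\mapsto Av$. Once $A$ has been applied to an orthonormal basis $Q$ of a subspace, the part $Q(Q^\top AQ)^{-1}Q^\top$ of the inverse is known. The remainder is the computational uncertainty.

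Fifen, Karambal and Hennig (2026) describe this remainder exactly for a Lanczos basis and summarize its bulk by a single variance. Their error bounds are expressed through the condition number of the unexplored complement. They leave open how fast the uncertainty can be reduced, and whether another use of the products would reduce it faster.

The natural benchmark is the best choice of $k$ directions, which consists of eigenvectors of $A$. The largest variances belong to the smallest eigenvalues, and these can be hidden just below a large bulk. Separating one of them from the bulk is a long computation.

The eigenvectors, however, are needed only for the uncertainty they remove. A bulk that is close enough to hide a small eigenvalue also produces small Ritz values, and resolving those removes uncertainty as well. So a short Lanczos run makes progress whether or not it converges to an eigenvector. We quantify this effect and prove that, up to constants, no algorithm exploits it better in the worst case.

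**Contributions.** Write $L=\log(1/\varepsilon)$, and assume exact arithmetic and a known bound $\kappa$ on the condition number.

1. **The cost of near-optimal uncertainty.** For both the unresolved variance and the forward KL divergence, an output of rank $sk$ within a factor $1+\varepsilon$ of the rank-$k$ optimum costs $\Theta(k\sqrt\kappa\,L/\sqrt{\min\{s,L\}})$ products (Theorem 1). This holds when $s$, $L$ and $\kappa/\min\{s,L\}$ exceed absolute constants. Keeping $s$ times more vectors thus divides the effective condition number by $s$. Beyond $s=L$, further vectors gain at most a constant factor.

2. **Restarted projected Lanczos.** The upper bound is attained by $16k$ short runs, each started from a random vector in the current complement (Theorem 6). Its analysis rests on an inequality for Gauss quadrature, which bounds the hidden part of a spectrum by the few most extreme nodes (Lemma 5).

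3. **A direct product theorem.** For a Wishart matrix with a planted kernel, we bound the probability that adaptive queries approach $j$ kernel directions (Theorem 8). The bound is explicit and decays exponentially in $j$. Its proof compares two kernel dimensions through a likelihood ratio.

Section 2 discusses earlier work, and Section 3 states the problems and the main theorem. Sections 4 and 5 analyze one run and the restarted method. Section 6 proves the lower bound, and Section 7 concludes.

## 2 Related Work

### 2.1 Krylov Methods for Low-Rank Approximation

For outputs of rank exactly $k$, relative error $\varepsilon$ in a fixed finite Schatten norm costs $\widetilde\Theta(k\varepsilon^{-1/3})$ products in high dimension (Bakshi et al., 2022; Zhang et al., 2026). Musco and Musco (2015) and Tropp and Webber (2023) also analyze oversampled block methods. Their bounds are logarithmic in $1/\varepsilon$ when there is a spectral gap and polynomial otherwise. Allen-Zhu and Li (2016) deflate one approximate eigenvector at a time.

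These results count products with the matrix being approximated, so applying them to $A^{-1}$ costs a linear solve per product. We count products with $A$, and our runs need not converge to any eigenvector.

### 2.2 Probabilistic Numerics and Low-Rank-Plus-Shift Covariances

The reading of the unresolved inverse as a posterior covariance comes from Hennig (2015) and Cockayne et al. (2019). Wenger and Hennig (2020) and Fifen et al. (2026) assign a scalar variance to the unexplored space. From the latter we take the reprojected Lanczos run in the complement. They use it to measure the uncertainty, and we use it to remove uncertainty.

The covariance we output is the block Davidon–Fletcher–Powell update of a multiple of the identity. Optimality of eigenvector updates under such divergences is known (Spantini et al., 2015; Bock and Andersen, 2023), and Lemma 3 recalls the form we need.

### 2.3 Matrix-Vector Lower Bounds

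One positive definite solve to relative residual $\varepsilon$ needs $\Omega(\sqrt\kappa\log(1/\varepsilon))$ products (Dereziński et al., 2026). Chewi et al. (2024) prove lower bounds for Gaussian sampling. Simchowitz et al. (2018) show that $k$ leading eigenvectors need $\Omega(k\log d/\sqrt{\mathrm{gap}})$ products when $d$ is a sufficiently large polynomial in $k$ and $1/\mathrm{gap}$.

Our starting point is the Wishart decomposition of Braverman et al. (2020). Zhang et al. (2026) extend it to a $k$-dimensional kernel and obtain an overlap bound that is linear in the number of queries. We tilt their ensemble by a power of the determinant. This gives the logarithmic factor uniformly in $k$ and $\kappa$.

### 2.4 Polynomials with Prescribed Zeros

Placing zeros at outliers and damping the rest of the spectrum is classical (Axelsson and Lindskog, 1986). We place each zero with a bounded Chebyshev factor. This device is known from approximations of the OR function on $n$ bits with degree $O(\sqrt{n\log(1/\varepsilon)})$; see Buhrman et al. (1999) for that rate and Sherstov (2018) for such a construction.

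## 3 Matrix-Free Approximation of the Inverse

### 3.1 Problem Statement

Let $\kappa>1$, and let $\mathcal A_\kappa$ be the set of real symmetric matrices with $\kappa^{-1}I\preceq A\preceq I$. The eigenvalues of $A\in\mathbb R^{d\times d}$ are $\lambda_1\le\dots\le\lambda_d$. For a subspace $W$, we write $P_W$ for its orthogonal projector and $A|_W$ for the compression of $A$ to it.

If $V$ has orthonormal basis $Q$ and $T=Q^\top AQ$, its computational uncertainty is
$$\Sigma^\perp(V)=A^{-1}-QT^{-1}Q^\top .$$
For a covariance $\Sigma\succ0$, put
$$D(\Sigma)=2\,\mathrm{KL}\big(\mathcal N(0,A^{-1})\,\|\,\mathcal N(0,\Sigma)\big).$$
This is the direction of the divergence that penalizes overconfidence most. Given $1\le k<d$ and a bulk variance $\omega>0$, the two benchmarks are
$$\mathrm{Var}_k=\min_{\dim V\le k}\operatorname{tr}\Sigma^\perp(V),\qquad D_k=\min_{\operatorname{rank}(\Sigma-\omega I)\le k}D(\Sigma).$$

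Fix $\varepsilon\in(0,1)$ and $s\in[1,\infty]$. We study two problems.

- **Variance problem.** Output a subspace $V$ of the span of the queries with $\dim V\le sk$ and $\operatorname{tr}\Sigma^\perp(V)\le(1+\varepsilon)\mathrm{Var}_k$.
- **Covariance problem.** Given $\omega$, output $\Sigma\succ0$ with $D(\Sigma)\le(1+\varepsilon)D_k$. It must differ from some multiple of the identity by a matrix of rank at most $sk$. For $s=\infty$, every covariance is allowed.

Algorithms may be randomized and adaptive, and only products with $A$ are counted. The *cost* of a problem is the least $m$ such that, for every $d$ and $\omega$, some algorithm with at most $m$ products succeeds with probability at least $2/3$ on each $A\in\mathcal A_\kappa$.

**Theorem 1 (Cost of near-optimal uncertainty).** *Let $K_0=20000$. There is an absolute constant $L_0\ge1$ with the following property. If $k\ge1$, $s\in[96,\infty]$, $L=\log(1/\varepsilon)\ge L_0$ and $\kappa\ge K_0\min\{s,L\}$, then both problems have cost*
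$$\Theta\!\left(\frac{k\sqrt\kappa\,L}{\sqrt{\min\{s,L\}}}\right),$$
*with absolute implied constants. The lower bound holds for all $s\ge1$, in a dimension polynomial in $k$, $\kappa$ and $1/\varepsilon$.*

### 3.2 The Conjugate Complement

The null space of $\Sigma^\perp(V)$ is $AV$. We therefore place the isotropic variance on the *conjugate complement* $W=(AV)^\perp$:
$$\Sigma(V)=QT^{-1}Q^\top+\omega P_W .$$
A sample from this Gaussian is $QT^{-1/2}z_1+\sqrt\omega\,P_Wz_2$, for independent standard normal vectors $z_1,z_2$. Set
$$\sigma=\frac1\omega,\qquad \phi(x)=\frac\sigma x-1+\log\frac x\sigma .$$

**Lemma 2 (Error identities).** *With $C=A|_W$, we have $\operatorname{tr}\Sigma^\perp(V)=\operatorname{tr}C^{-1}$ and $D(\Sigma(V))=\operatorname{tr}\phi(C)$. Moreover, $\Sigma(V)-\omega I$ has rank at most $2\dim V$.*

*Proof.* Let $Q_W$ be an orthonormal basis of $W$, and let $F=[Q\ \ Q_W]$. Then $F^\top AF=T\oplus C$, so
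$$A^{-1}=F(T^{-1}\oplus C^{-1})F^\top,\qquad \Sigma(V)=F(T^{-1}\oplus\omega I)F^\top .$$
The first formula gives $\Sigma^\perp(V)=Q_WC^{-1}Q_W^\top$. The identity for $D$ follows because KL divergence is invariant under invertible linear maps. Finally, $\Sigma(V)-\omega I=QT^{-1}Q^\top-\omega P_{AV}$. ∎

Call $f:(0,\infty)\to[0,\infty)$ *V-shaped* if it vanishes at $\sigma$, is nonincreasing below $\sigma$ and is nondecreasing above it. The function $\phi$ is V-shaped.

**Lemma 3 (Interlacing).**

*(i) If $f$ is V-shaped and $C'$ is a compression of $C\succ0$, then $\operatorname{tr}f(C')\le\operatorname{tr}f(C)$.*

*(ii) $\mathrm{Var}_k=\sum_{i>k}\lambda_i^{-1}$, and $D_k$ is the sum of the $d-k$ smallest values $\phi(\lambda_i)$.*

*Proof.* Write $f=f_-+f_+$, where $f_-(x)=f(\min\{x,\sigma\})$ and $f_+(x)=f(\max\{x,\sigma\})$. Both parts are nonnegative and monotone, so Cauchy interlacing gives (i). Interlacing and Lemma 2 also give $\mathrm{Var}_k\ge\sum_{i>k}\lambda_i^{-1}$.

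Suppose $\Sigma-\omega I$ has $k_+$ positive and $k_-$ negative eigenvalues, with $k_++k_-\le k$. Let $\ell_i$ be the increasing eigenvalues of $\sigma A^{1/2}\Sigma A^{1/2}$. Weyl's inequalities give $\lambda_{i-k_-}\le\ell_i\le\lambda_{i+k_+}$ whenever the indices are in range. Hence
$$D(\Sigma)=\sum_i\phi(\ell_i)\ge\sum_{i>k_+}\phi_-(\lambda_i)+\sum_{i\le d-k_-}\phi_+(\lambda_i).$$
At most $k$ terms of $\operatorname{tr}\phi(A)$ are missing on the right. Both lower bounds are attained by resolving $k$ suitable eigenvectors. ∎

## 4 Computational Uncertainty after One Lanczos Run

### 4.1 Locking the Extreme Ritz Vectors

A run has two integer parameters, a depth $n$ and a count $b$. Let $V$ be the current subspace, $W=(AV)^\perp$ and $C=A|_W$. Draw a standard Gaussian vector $g\in W$ and form
$$\mathcal K=\operatorname{span}\{g,Cg,\dots,C^ng\},\qquad Y=\operatorname{span}\{Cg,\dots,C^ng\}.$$
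A product with $C$ is a product with $A$ followed by reprojection onto $W$. Thus $n+1$ products determine $A$ on $\mathcal K$.

Compute the Ritz pairs of $C$ on $Y$. Call the $b$ smallest and the $b$ largest *locked*, or all of them if there are at most $2b$. Let $Y_{\rm free}$ be the span of the other Ritz vectors. The new subspace is
$$V'=\{v\in V+\mathcal K:\ v^\top Ay=0\text{ for all }y\in Y_{\rm free}\}.\tag{1}$$

**Lemma 4 (Progress of a run).** *Let $W'=(AV')^\perp$ and $C'=A|_{W'}$. Then $W'\subseteq W$ and $\dim V'\le\dim V+2b+1$. For every V-shaped $f$,*
$$\operatorname{tr}f(C')\le\operatorname{tr}f(C)-\sum_{\theta\ \rm locked}f(\theta).$$

*Proof.* Taking $A$-orthogonal complements in (1) gives $W'=(W\ominus C\mathcal K)+Y_{\rm free}\subseteq W$. Both $Y$ and $CY$ lie in $C\mathcal K$. So $Y$ is orthogonal and $C$-orthogonal to $W\ominus C\mathcal K$.

It follows that the compression of $C$ to $(W\ominus C\mathcal K)\oplus Y$ is the direct sum of $C'$ and the diagonal matrix of locked Ritz values. Lemma 3(i) gives the inequality. Finally,
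$$\dim W-\dim W'=\dim\mathcal K-\dim Y_{\rm free}\le2b+1 .\qquad∎$$

### 4.2 An Inequality for Gauss Quadrature

Let $x_i$ be the eigenvalues of $C$, let $g_i$ be the coordinates of $g$ in an eigenbasis, and put $\mu=\sum_ig_i^2\delta_{x_i}$. The Ritz values on $Y$ are the nodes of the $n$-point Gauss rule for $x^2\,d\mu(x)$. This rule has positive weights, has its nodes in $[1/\kappa,1]$, and is exact up to degree $2n-1$ (Golub and Meurant, 2010). If the measure has at most $n$ atoms, the rule is the measure itself.

The next lemma shows that little loss can be hidden beyond four times the total loss of the extreme nodes.

**Lemma 5 (Extreme nodes control the tail).** *Let $b,t$ be integers with $1\le b\le\min\{t,\kappa\}$, and let $n\ge20t\sqrt{\kappa/b}$. Let $\mu$ be a finitely supported positive measure on $[1/\kappa,1]$. Order the nodes of the $n$-point Gauss rule for $x^2d\mu$ so that $\phi(\theta_1)\ge\phi(\theta_2)\ge\cdots$. If $c>0$ and $\sum_{j\le b}\phi(\theta_j)\le c/4$, then*
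$$\int_{\{\phi\ge c\}}\phi\,d\mu\le32\cdot4^{-t}\int\phi\,d\mu .$$

*Proof.* If $\mu$ has at most $n$ atoms, they are all nodes and the left side is zero. Assume otherwise, so that there are $n>b$ nodes. Put $n_0=t\sqrt{\kappa/b}$, and note that $n_0\ge\max\{t,\sqrt{b\kappa}\}$.

We use two rescalings of the Chebyshev polynomial $T_q$. Let $z<u_0\le u_1$ and $\theta>z$.

- **(C1)** Suppose $q^2\ge(u_1-z)/(u_0-z)$. Then some polynomial of degree at most $q$, with all roots in $[u_0,u_1]$, equals $1$ at $z$ and has modulus at most $1/3$ on $[u_0,u_1]$. Take the normalized Chebyshev polynomial of that interval and use $T_q(1+y)\ge1+q^2y$ for $y\ge0$. If $u_0=u_1$, take a linear polynomial.
- **(C2)** Suppose $q^2\ge(u_1-z)/(\theta-z)$. The polynomial $T_q\big(1-(1-\cos\frac{\pi}{2q})\frac{x-z}{\theta-z}\big)$ equals $1$ at $z$ and vanishes at $\theta$. Its roots are real and exceed $z$. Its modulus is at most $1$ on $[z,u_1]$, because $1-\cos\frac\pi{2q}\le2/q^2$.

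**Step 1: A polynomial substitute for $\phi$.** Direct integration gives
$$\phi(x)=(x-\sigma)^2\rho(x),\qquad\rho(x)=\int_0^\infty\frac{d\tau}{(x+\tau)^2(\sigma+\tau)} .$$
For $\tau\ge0$, let $r_\tau$ be the polynomial (C1) for the interval $[1/\kappa,1]$, with $z=-\tau$ and $q=\lceil\sqrt\kappa\rceil$. Then $q_\tau(x)=(1-r_\tau(x))/(x+\tau)$ is a polynomial of degree at most $\sqrt\kappa$. On the interval, $(x+\tau)q_\tau(x)\in[2/3,4/3]$. Hence
$$h(x)=q_0(x)^2(x-\sigma)^2\int_0^\infty\frac{q_\tau(x)^2}{\sigma+\tau}\,d\tau$$
is a polynomial of degree at most $4\sqrt\kappa+2\le6n_0$, and
$$(2/3)^4\phi(x)\le x^2h(x)\le(4/3)^4\phi(x)\qquad\text{on }[1/\kappa,1].\tag{2}$$

**Step 2: The upper tail.** Let $z<\sigma<z_+$ be the two solutions of $\phi=c$. Every node lies strictly between them. Since $\rho$ is decreasing, every node satisfies
$$(\theta-\sigma)^2\le\frac{c}{4\rho(z_+)}=\frac{(z_+-\sigma)^2}4 .$$
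So $p_+(x)=\big((x-\sigma)/(z_+-\sigma)\big)^t$ is at least $1$ for $x\ge z_+$ and has modulus at most $2^{-t}$ at the nodes.

**Step 3: Distances from the lower tail.** If $z<1/\kappa$, the lower tail is empty; set $p_-=0$ and go to Step 5. Assume $z\ge1/\kappa$.

In the variable $y=\sigma/x-1$, the loss is
$$\psi(y)=y-\log(1+y)=y^2\int_0^1\frac{\tau\,d\tau}{1+\tau y}.$$
Put $y_0=\sigma/z-1>0$. The integral shows that $\psi(y_0/2)\ge c/4$. A node $\theta<\sigma$ therefore has $y\le y_0/2$, and
$$\frac{\sigma-z}{\theta-z}=\frac{y_0(1+y)}{y_0-y}\le\frac{2\sigma}\theta\le4\big(1+\phi(\theta)\big).\tag{3}$$
The last step uses $\log w\le w/2$. For $\theta\ge\sigma$ the left side is at most $1$, so the final bound in (3) holds for every node.

Let $u_0$ and $u_1$ be the smallest and largest nodes $\theta_j$ with $j>b$. Both have loss at most $c/(4b)$. With $R=(u_1-z)/(\sigma-z)$, we claim that
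$$R(b+c)\le12\kappa .\tag{4}$$

Suppose first that $c\ge b$. Then $y_0\ge c\ge1$, so $z\le\sigma/2$ and $R\le2/\sigma$. Also $c\le y_0\le\sigma\kappa$. Thus $R(b+c)\le4\kappa$.

Suppose next that $c<b$, and put $c_1=\min\{\sqrt c,1\}$. Then $\phi(u_1)\le c_1^2/4$. For $y<0$ we have $\psi(y)\ge y^2/2$, so $1-\sigma/u_1\le c_1/\sqrt2$ and hence $u_1-\sigma\le2.5c_1\sigma$. For $y>0$ we have $\psi(y)\le y^2/2$, so $y_0\ge c_1$ and hence $\sigma-z\ge c_1\sigma/2$. Thus $R\le6$, and $R(b+c)\le12b\le12\kappa$.

Combining (3) and (4),
$$\sum_{j\le b}\frac{u_1-z}{\theta_j-z}\le48\kappa,\qquad\frac{u_1-z}{u_0-z}\le\frac{48\kappa}b .\tag{5}$$

**Step 4: The lower tail.** Let $p_-$ be the product of the polynomials (C2) for $\theta_1,\dots,\theta_b$ and the $t$-th power of (C1), each taken with the least admissible $q$. Its roots are real and exceed $z$, and $p_-(z)=1$. Hence $p_-\ge1$ for $x\le z$.

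It vanishes at $\theta_1,\dots,\theta_b$ and has modulus at most $3^{-t}$ at the other nodes. By (5) and the Cauchy–Schwarz inequality,
$$\deg p_-\le b+\sqrt{48b\kappa}+t\big(1+\sqrt{48\kappa/b}\big)\le16n_0 .$$

**Step 5: Quadrature.** The polynomial $h(p_+^2+p_-^2)$ has degree at most $38n_0\le2n-1$. Let $w_j$ be the Gauss weights. Exactness gives
$$\int_{\{\phi\ge c\}}h\,x^2d\mu\le\sum_jw_jh(\theta_j)\big(p_+^2+p_-^2\big)(\theta_j)\le2\cdot4^{-t}\int h\,x^2d\mu .$$
Replacing $x^2h$ by $\phi$ through (2) costs a factor $16$. ∎

## 5 Restarted Projected Lanczos

The method repeats the run of Section 4 with fresh random vectors.

> **Algorithm 1.** Input: products with $A\in\mathcal A_\kappa$, the parameters $\kappa,k,\varepsilon$, and a count $b$.
>
> 1. Set $t=\lceil\log(1/\varepsilon)\rceil+8$, $n=\lceil20t\sqrt{\kappa/b}\,\rceil$ and $V=\{0\}$.
> 2. Repeat $16k$ times: draw a Gaussian vector in $(AV)^\perp$, perform a run with parameters $(n,b)$, and replace $V$ by (1).
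> 3. Return $V$ and, for a given $\omega$, the covariance $\Sigma(V)$.

**Theorem 6 (Upper bound).** *Let $A\in\mathcal A_\kappa$, $1\le k<d$, $0<\varepsilon<1$ and $1\le b\le\min\{t,\kappa\}$. Algorithm 1 uses at most $352\,kt\sqrt{\kappa/b}$ products, and $\dim V\le48kb$. Each of the following holds with probability at least $1-2^{-16k}$.*

*(i) For any fixed $\omega>0$, $D(\Sigma(V))\le(1+\varepsilon)D_k$.*

*(ii) $\operatorname{tr}\Sigma^\perp(V)\le(1+\varepsilon)\mathrm{Var}_k$.*

*If $\varepsilon\le k/d$, both statements hold with the factor $1+\varepsilon$ replaced by $1$.*

*Proof.* The counts follow from the choice of $n$ and from Lemma 4. Let $C_0=A,C_1,\dots,C_r$ be the successive compressions, where $r=16k$.

**Step 1: The level of a complement.** Let $C$ have eigenvalue losses $\phi_i=\phi(x_i)$, not all zero. Define its *level* as the largest $c>0$ with
$$\sum_{\phi_i\ge c}\phi_i\ge\varepsilon\sum_i\min\{\phi_i,c\}.\tag{6}$$
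The inequality holds for small $c$ and fails for $c>\max_i\phi_i$. Both sides are left-continuous, so a largest value exists. Taking the limit from the right gives
$$\sum_{\phi_i>c}\phi_i\le\varepsilon\sum_i\min\{\phi_i,c\}.\tag{7}$$
If $\operatorname{tr}\phi(C)=0$, define the level to be $0$. Call a run *good* if the losses of its locked Ritz values sum to at least a quarter of the current level.

**Step 2: Most runs are good.** Condition on the past, and let the current level be $c>0$. The variables
$$\xi_1=\sum_{\phi_i\ge c}\phi_ig_i^2,\qquad\xi_2=\sum_{\phi_i<c}\phi_ig_i^2$$
are independent, and (6) gives $\mathbb E\xi_2\le\mathbb E\xi_1/\varepsilon$. We have $32\cdot4^{-t}\le\varepsilon/2048$. By Lemma 5, a bad run therefore forces $\xi_1\le\varepsilon\xi_2/1024$.

For $x>0$, the Gaussian moment generating function gives
$$\Pr(\xi_1\le x)\le e^{1/2}\,\mathbb Ee^{-\xi_1/(2x)}\le\sqrt{ex/\mathbb E\xi_1}.$$
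By independence and Jensen's inequality, the run is bad with conditional probability at most $\sqrt{e/1024}<1/16$. A union bound over sets of $8k$ runs shows that at least $8k$ runs are good, except with probability $2^{16k}16^{-8k}=2^{-16k}$.

**Step 3: Adding up the progress.** Assume that at least $8k$ runs are good. Let $c$ be the smallest level among $C_0,\dots,C_{r-1}$, attained at $C_j$. If $c=0$, then $\operatorname{tr}\phi(C_r)=0$ by Lemma 3(i).

Otherwise, put $f=\min\{\phi,c\}$. Both $f$ and $\phi-f$ are V-shaped. By Lemma 4, no run increases $\operatorname{tr}f$, and each good run lowers it by at least $c/4$. Hence
$$\operatorname{tr}f(C_r)\le\operatorname{tr}f(A)-2kc .$$
By Lemma 3(i) and (7),
$$\operatorname{tr}(\phi-f)(C_r)\le\operatorname{tr}(\phi-f)(C_j)\le\varepsilon\operatorname{tr}f(C_j)\le\varepsilon\operatorname{tr}f(A).$$
Lemma 3(ii) gives $\operatorname{tr}f(A)\le D_k+kc$. Therefore
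$$D(\Sigma(V))=\operatorname{tr}\phi(C_r)\le D_k-kc+\varepsilon\operatorname{tr}f(A)\le(1+\varepsilon)D_k .$$
If $\varepsilon\le k/d$, then $\varepsilon\operatorname{tr}f(A)\le\varepsilon dc\le kc$, and the bound becomes $D_k$.

**Step 4: The variance.** The subspace $V$ does not depend on $\omega$. Apply (i) along a sequence $\omega\to0$. By the reverse Fatou lemma, with probability at least $1-2^{-16k}$ it holds for infinitely many members of the sequence. Since $\omega\phi(x)\to1/x$, multiplying by $\omega$ and passing to the limit gives (ii), by Lemmas 2 and 3. ∎

For the upper bound in Theorem 1, take $b=\lfloor\min\{s/96,L\}\rfloor$. Then $b\ge\min\{s,L\}/192$ and $t\le10L$. By Lemma 2, the output has rank at most $96kb\le sk$.

**Remark (Fitting the bulk variance).** For a given $V$, the divergence is minimized by the trace-matching value $\omega=\operatorname{tr}C^{-1}/\dim W$. With that value, Theorem 6(i) holds against the benchmark for any fixed bulk variance, including one chosen with knowledge of the spectrum. The trace can be estimated by the projected quadrature of Fifen et al. (2026). Our counts do not include that estimation.

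## 6 A Lower Bound for All Adaptive Algorithms

### 6.1 Locating a Planted Kernel

By conditioning on its random seed, we may assume that an algorithm is deterministic. By orthogonalizing and padding, we may assume that it makes exactly $m$ orthonormal queries $v_1,\dots,v_m$. Write $V_i$ for the span of the first $i$ queries, and put $V=V_m$ and $Q=[v_1\cdots v_m]$.

Let $\mathbb Q_\nu$ be the Wishart law with $\nu$ degrees of freedom, that is, the law of $ZZ^\top$ for a standard Gaussian $Z\in\mathbb R^{d\times\nu}$. The following decomposition is due to Braverman et al. (2020), and to Zhang et al. (2026) in the singular case.

**Lemma 7 (Adaptive Wishart decomposition).** *Let $G\sim\mathbb Q_\nu$ and $m\le\min\{d,\nu\}$. Let $S_i$ be the Schur complement of $G|_{V_i}$ in $G$, acting on $V_i^\perp$.*

*(i) Given the first $i$ replies, $S_i$ is Wishart with $\nu-i$ degrees of freedom.*

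*(ii) The next reply is equivalent to the pivot $\pi_i=v_{i+1}^\top S_iv_{i+1}\sim\chi^2_{\nu-i}$ together with an independent standard Gaussian vector in $V_{i+1}^\perp$.*

*(iii) The matrix $T=Q^\top GQ$ has determinant $\prod_{i<m}\pi_i$.*

*Proof.* Argue by induction, and write $S_i=Z_iZ_i^\top$. Rotate the columns of $Z_i$ so that $v_{i+1}^\top Z_i=\sqrt{\pi_i}\,e_1^\top$. The rows in $V_{i+1}^\perp$ remain independent standard Gaussians. Their first column is $(S_iv_{i+1}-\pi_iv_{i+1})/\sqrt{\pi_i}$, and their other columns form a factor of $S_{i+1}$. Part (iii) is the pivot formula for a determinant. ∎

Fix an integer $a\ge1$, and define a law $\mathbb P_k$ as follows. Choose a uniformly random $k$-dimensional subspace $\mathcal U\subset\mathbb R^d$. Let $G$ vanish on $\mathcal U$ and be Wishart with $d+a$ degrees of freedom on $\mathcal U^\perp$.

**Theorem 8 (Direct product bound).** *Let $G\sim\mathbb P_k$, $m\le d-k-2$, $1\le j\le k$ and $0<\delta<1$. For any algorithm making $m$ queries, let $\mathcal B$ be the event that $P_V|_{\mathcal U}$ has at least $j$ eigenvalues that are at least $\delta$. Then*
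$$\mathbb P_k(\mathcal B)\le\Big(1+\frac{\delta a}{k+1}\Big)^{-j/2}\Big(1+\frac{a+k+2}{d-k-m-1}\Big)^{m/2}.$$

The idea is that early success would be strong evidence for a kernel of dimension $k+1$. Such evidence is rare when the true dimension is $k$.

*Proof.* **Step 1: The joint law of the kernel and the transcript.** Write $\det_+$ for the product of the nonzero eigenvalues. Under $\mathbb Q_{d-k}$, the nonzero eigenvalues of $G$ are those of $Z^\top Z$, a Wishart matrix of order $d-k$ with $d$ degrees of freedom. Multiplying its density by $\det^{a/2}$ raises the degrees of freedom to $d+a$. Both $\mathbb P_k$ and $\mathbb Q_{d-k}$ are rotation invariant, so
$$\frac{d\mathbb P_k}{d\mathbb Q_{d-k}}\propto(\det\nolimits_+G)^{a/2}.$$

Put $S=S_m$ and $\mathcal N=\ker S$. Let $J$ be the restriction of $I-QT^{-1}Q^\top G$ to $V^\perp$, and let $H=J^\top J$. The transcript determines $H$. Since $P_{V^\perp}Jx=x$, we have $H\succeq I$.

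The change of variables $(v,x)\mapsto v+Jx$ on $V\oplus V^\perp$ has determinant one and turns the quadratic form $G$ into $T\oplus S$. Hence $\mathcal U=J\mathcal N$. Comparing the coefficients of $\eta^k$ in $\det(G+\eta I)$ before and after this change gives
$$\det\nolimits_+G=\det T\cdot\det\nolimits_+S\cdot\det(H|_{\mathcal N}).$$

Under $\mathbb Q_{d-k}$, Lemma 7 shows that the transcript, $\det_+S$ and the position of $\mathcal N$ in $V^\perp$ are independent, and that $\mathcal N$ is uniform. Moreover, $\det_+G$ and $\det_+S$ are distributed as the independent products $\prod_{i=k+1}^d\chi_i^2$ and $\prod_{i=k+1}^{d-m}\chi_i^2$.

Let $\langle\cdot\rangle_k$ denote the average over uniform $k$-dimensional subspaces $\mathcal N\subset V^\perp$. For every nonnegative function $F$ of the transcript and $\mathcal N$, we obtain
$$\mathbb E_{\mathbb P_k}F=\alpha\,\mathbb E_{\mathbb Q_{d-k}}\Big[(\det T)^{a/2}\big\langle\det(H|_{\mathcal N})^{a/2}F\big\rangle_k\Big],\qquad\alpha^{-1}=\prod_{i=d-m+1}^d\mathbb E\chi_i^a .\tag{8}$$
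The constant $\alpha$ does not depend on $k$, and (8) also holds with $k+1$ in place of $k$.

**Step 2: Adding one kernel direction.** For $u=Jx$, we have $\|P_Vu\|^2/\|u\|^2=1-\|x\|^2/x^\top Hx$. So $\mathcal B$ says that at least $j$ eigenvalues of $H|_{\mathcal N}$ are at least $1/(1-\delta)$.

Generate $\mathcal N$ as $\mathcal N'\cap o^\perp$, where $\mathcal N'$ is a uniform $(k+1)$-dimensional subspace and $o$ is a uniform unit vector in it. With $H'=H|_{\mathcal N'}$, Cramer's rule gives
$$\det(H|_{\mathcal N})=\det H'\cdot o^\top H'^{-1}o .$$
Let $\beta$ be the squared norm of the projection of $o$ onto the $j$ leading eigenvectors of $H'$. On $\mathcal B$, interlacing and $H'\succeq I$ give
$$o^\top H'^{-1}o\le1-\delta\beta\le e^{-\delta\beta}.$$

Condition on $\mathcal N'$, and let $\zeta\sim\chi^2_{k+1}$ be independent of $o$. Then $\zeta\beta\sim\chi_j^2$. Jensen's inequality in $\zeta$ gives
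$$\mathbb Ee^{-a\delta\beta/2}\le\mathbb E\exp\Big(-\frac{a\delta\,\zeta\beta}{2(k+1)}\Big)=\Big(1+\frac{\delta a}{k+1}\Big)^{-j/2}=:\gamma .$$
Consequently,
$$\big\langle\det(H|_{\mathcal N})^{a/2}\mathbf 1_{\mathcal B}\big\rangle_k\le\gamma\,\big\langle\det(H|_{\mathcal N})^{a/2}\big\rangle_{k+1}.\tag{9}$$

**Step 3: Changing the law of the transcript.** Put $\bar\chi_i=\mathbb E\chi_i$, so that $\sqrt{i-1}\le\bar\chi_i\le\sqrt i$. By Lemma 7, the transcript laws under $\mathbb Q_{d-k}$ and $\mathbb Q_{d-k-1}$ differ only in their pivots. The density of the first with respect to the second is
$$\frac{(\det T)^{1/2}}{\prod_{i<m}\bar\chi_{d-k-1-i}}.$$
Apply (8), then (9), then this change of law, and finally (8) for $k+1$. The result is
$$\mathbb P_k(\mathcal B)\le\gamma\,\frac{\mathbb E_{\mathbb P_{k+1}}(\det T)^{1/2}}{\prod_{i<m}\bar\chi_{d-k-1-i}} .$$

Under $\mathbb P_{k+1}$, condition on the kernel and project the queries onto its orthogonal complement. The projections are adaptive queries to a Wishart matrix with $d+a$ degrees of freedom. They are almost surely linearly independent, because $T$ is invertible.

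Their Gram determinant is at most one, so orthonormalizing them can only increase $\det T$. Lemma 7 then gives $\mathbb E_{\mathbb P_{k+1}}(\det T)^{1/2}\le\prod_{i<m}\bar\chi_{d+a-i}$. Therefore
$$\mathbb P_k(\mathcal B)\le\gamma\prod_{i=0}^{m-1}\Big(\frac{d+a-i}{d-k-2-i}\Big)^{1/2},$$
and the last factor is the largest. ∎

### 6.2 The Variance That Queries Can Resolve

An algorithm may also collect variance from the bulk, as Algorithm 1 does. The next lemma limits that gain.

**Lemma 9 (Variance in the bulk).** *If $G\sim\mathbb P_k$ and $m\le d-k-2$, then $\mathbb E\operatorname{tr}G^+\le d/a$ and $\mathbb E\operatorname{tr}(P_VG^+)\le m/a$.*

*Proof.* Condition on $\mathcal U$. The inverse of a Wishart matrix of order $p$ with $\nu>p+1$ degrees of freedom has mean $I/(\nu-p-1)$. Thus $\mathbb E\operatorname{tr}G^+=(d-k)/(a+k-1)$.

Let $\bar V$ be the projection of $V$ onto $\mathcal U^\perp$, which has dimension $m$ almost surely. Then $\operatorname{tr}(P_VG^+)\le\operatorname{tr}(P_{\bar V}G^+)$. The compression of $G^+$ to $\mathcal U^\perp\ominus\bar V$ is the inverse of a Schur complement. By Lemma 7, its expected trace is $(d-k-m)/(a+k-1)$. Subtracting gives $\mathbb E\operatorname{tr}(P_{\bar V}G^+)=m/(a+k-1)$. ∎

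Now assume $s\ge1$, $L\ge L_0$ and $\kappa\ge K_0s_*$, where $s_*=\min\{s,L\}$. Define
$$a=\lceil k\varepsilon^{-1/2}\rceil,\qquad d=\Big\lfloor a\sqrt{\frac{\kappa}{K_0s_*}}\Big\rfloor\ge a,\qquad m_0=\frac{kLd}{1000\,a}.$$
The hard instance is
$$M=\frac1\kappa I+\frac{G}{32d},\qquad G\sim\mathbb P_k .$$
Since $m_0\ge kL\sqrt{\kappa/(K_0s_*)}/2000$, it suffices to rule out $m_0/2$ products.

**Proposition 10 (The hard instance).** *Let $L_0$ be sufficiently large, and let $V$ be the span of at most $m_0$ adaptive queries to $M$. With probability at least $0.9$, all of the following hold.*

*(i) $M\in\mathcal A_\kappa$, and its $k$ smallest eigenvalues equal $1/\kappa$.*

*(ii) $\varepsilon\sum_{i>k}\lambda_i(M)^{-1}\le0.1k\kappa$.*

*(iii) $\operatorname{tr}(P_YM^{-1})\le0.2k\kappa$ for every subspace $Y\subseteq V$, where in the case $s\le L$ we require $\dim Y\le sk$.*

*Proof.* Products with $M$ and with $G$ are equivalent. We use two standard bounds for a standard Gaussian $Z\in\mathbb R^{p\times\nu}$:
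$$\Pr\big(\|Z\|\ge\sqrt p+\sqrt\nu+x\big)\le e^{-x^2/2},\qquad\Pr\Big(\|Z^+\|\ge\frac{2e\sqrt\nu}{\nu-p+1}\Big)\le2^{-(\nu-p+1)} .$$
The first is from Davidson and Szarek (2001). The second holds for $\nu\ge p+4$ (Halko et al., 2011, Proposition 10.4).

Take $p=d-k$ and $\nu=d+a\le2d$. Except with probability $e^{-d}+2^{-a}$, we have
$$\|G\|\le16d,\qquad\|G^+\|\le60d/a^2 .$$
The first bound gives (i). In all cases,
$$M^{-1}\preceq\kappa P_{\mathcal U}+32d\,G^+ .\tag{10}$$
By Lemma 9, the left side of (ii) has mean at most $32\varepsilon d^2/a\le64\varepsilon^{1/2}k\kappa/K_0$. Markov's inequality gives (ii), except with probability $O(\varepsilon^{1/2})$.

For (iii), we bound the two terms of (10) separately. For large $L_0$ we have $k+m_0+2\le d/2$ and $k+2\le a$. Apply Theorem 8 with $\delta=1/20$ and $j=\lceil k/20\rceil$:
$$\Pr(\mathcal B)\le\exp\Big(-\frac k{40}\Big(\frac L2-\log40\Big)+\frac{kL}{500}\Big).$$
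This tends to zero as $L\to\infty$, uniformly in $k$. Outside $\mathcal B$,
$$\operatorname{tr}(P_YP_{\mathcal U})\le\operatorname{tr}(P_VP_{\mathcal U})\le j-1+k/20\le0.1k .$$

If $s\le L$, the second term of (10) contributes at most
$$32d\cdot sk\cdot\frac{60d}{a^2}\le\frac{1920\,k\kappa}{K_0}\le0.1k\kappa .$$
If $s>L$, it contributes at most $32d\operatorname{tr}(P_VG^+)$. By Lemma 9, this has mean at most $32dm_0/a\le0.032\,k\kappa/K_0$. It therefore exceeds $0.1k\kappa$ with probability below $1/K_0$.

For large $L_0$, the failure probabilities sum to less than $0.1$. ∎

This proves the lower bound for the variance problem. Let the output $Y\subseteq V$ have orthonormal basis $Q_Y$. By (i) and (ii), success requires $\operatorname{tr}(Q_Y^\top MQ_Y)^{-1}\ge0.9k\kappa$. But $(Q_Y^\top MQ_Y)^{-1}\preceq Q_Y^\top M^{-1}Q_Y$, and (iii) bounds the trace of the latter by $0.2k\kappa$.

So the algorithm receives a valid input and fails with probability at least $0.9$. A correct algorithm does so with probability at most $1/3$.

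### 6.3 Arbitrary Covariances

A covariance may also adjust directions that were never queried. To remove that advantage, we hide $M$ in a larger space.

*Proof of the lower bound for the covariance problem.* Suppose an algorithm uses $m\le m_0/2$ products. Put $R_0=200d^3\kappa$ and $N=\lceil3m+1000R_0d\rceil$. Let $E\in\mathbb R^{N\times d}$ be a uniformly random isometry, independent of $M$. Run the algorithm with
$$\omega=1,\qquad A=I_N+E(M-I_d)E^\top .$$

**Step 1: What the algorithm sees.** For each query $v$, reveal $w=E^\top v$, then $Ew$, then $EMw$. These determine $Av$. Let $X\subset\mathbb R^d$ be the span of all the vectors $w$ and $Mw$. Let $\mathcal H\subset\mathbb R^N$ be the span of the queries and $EX$, so that $\dim\mathcal H\le3m$.

Given $E$, the space $X$ is spanned by $2m\le m_0$ adaptive queries to $M$. Proposition 10 therefore applies with $V=X$.

Given $M$ and the revealed vectors, the restriction of $E$ to $X^\perp$ is a uniform isometry into $\mathcal H^\perp$. This is the usual rotation argument, as in Chewi et al. (2024), and it follows by induction on the queries. Conditioning on $E^\top v$ preserves invariance under left multiplication by those rotations that also fix $v$. Conditioning on the image of a known vector preserves invariance under those that also fix this image. Finally, $EX^\perp\perp\mathcal H$ by construction.

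Hence every projector $\Pi$ determined by the transcript satisfies
$$\mathbb E\Big[\|\Pi EP_{X^\perp}\|_F^2\,\mathbf 1_{\{\operatorname{rank}\Pi\le R_0\}}\Big]\le\frac{R_0d}{N-3m}\le\frac1{1000}.\tag{11}$$

**Step 2: What success requires.** Work on the event of Proposition 10, and suppose the output $\Sigma$ succeeds. Put $B=\Sigma^{-1}$ and $\Delta=M^{-1}-I$, so that $0\preceq\Delta\preceq M^{-1}\preceq\kappa I$. Since $A^{-1}=I+E\Delta E^\top$,
$$D(I)-D(\Sigma)=\operatorname{tr}\big((I-B)E\Delta E^\top\big)-\Psi,\qquad\Psi=\operatorname{tr}(B-I)-\log\det B\ge0 .\tag{12}$$

Lemma 3 gives $D(I)-D_k=k(\kappa-1-\log\kappa)\ge0.9k\kappa$. Since $\phi(1)=0$ and $\phi(x)\le1/x$ on $(0,1]$, part (ii) gives $\varepsilon D_k\le0.1k\kappa$. So the left side of (12) is at least $0.8k\kappa$. In particular, $\Psi\le\operatorname{tr}\Delta\le d\kappa$.

Let $\Pi$ project onto the eigenvectors of $B$ with eigenvalue at most $1-1/(10d)$. Each of them contributes at least $1/(200d^2)$ to $\Psi$, so $\operatorname{rank}\Pi\le R_0$.

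If $s\le L$, the rank restriction gives $B$ an eigenspace of dimension at least $N-sk>R_0$. This eigenspace cannot lie in the range of $\Pi$, so it is orthogonal to that range. Thus $\operatorname{rank}\Pi\le sk$ in this case.

Finally, $I-B\preceq\Pi+I/(10d)$. By (12),
$$\|\Pi E\Delta^{1/2}\|_F^2\ge0.7k\kappa .\tag{13}$$

**Step 3: Comparison.** Let $Y\subseteq X$ be the range of $P_XE^\top\Pi EP_X$. This matrix is at most $P_Y$ in the semidefinite order, and $\dim Y\le\operatorname{rank}\Pi$. Splitting $E=EP_X+EP_{X^\perp}$ and using (iii),
$$\|\Pi E\Delta^{1/2}\|_F^2\le2\operatorname{tr}(P_YM^{-1})+2\kappa\|\Pi EP_{X^\perp}\|_F^2\le0.4k\kappa+2\kappa\|\Pi EP_{X^\perp}\|_F^2 .$$
Together with (13), this forces $\|\Pi EP_{X^\perp}\|_F^2\ge0.15$. By (11), that event, with $\operatorname{rank}\Pi\le R_0$, has probability below $0.01$.

So the algorithm receives a valid input and fails with probability at least $0.89>1/3$. This completes the proof of Theorem 1. ∎

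## 7 Conclusion

In the range of Theorem 1, restarted projected Lanczos reduces computational uncertainty at the best possible worst-case cost, up to an absolute constant. With $O(k)$ retained vectors, approaching the best $k$ directions costs on the order of $k\sqrt\kappa\log(1/\varepsilon)$ products. When $\kappa\ge K_0\log(1/\varepsilon)$, retaining $O(k\log(1/\varepsilon))$ vectors lowers this to order $k\sqrt{\kappa\log(1/\varepsilon)}$.

The lower bound allows arbitrary covariances. For this task, a richer model of the unexplored space therefore saves at most a constant factor over an isotropic bulk in the worst case.

The analysis assumes exact arithmetic, a known spectral interval and a given bulk variance, and we have not optimized its constants. It does not claim optimality on each individual spectrum. The runs are sequential, and whether a standard block method attains the same bound remains open.
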